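# Local Speed Limits for Self-Organized Cooperation by Sequential Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the sequential distributed model predictive control (MPC) scheme of Köhler, Müller, and Allgöwer can achieve a cooperative goal. The results are local: the agents start at rest near a nondegenerate interior solution, and we count the time steps needed to halve the disagreement of their artificial references. Let $\lambda<1$ be the spectral gap of the normalized Hessian of the coupling cost. If every tracking problem is convex, or is regular in a standard smooth sense, at least $1/(3\lambda)$ steps are necessary, whatever the state dimensions, horizon, weights, and update order. For regular agents on bipartite graphs, this is sharp to within 4% as $\lambda\to0$. The assumptions of the scheme nevertheless admit a quadratically faster design. For regular agents on a $\chi$-colorable graph, we append a shift register to each agent, use a minimum of four quadratic forms as its terminal cost, and let agents hold their references outside their turns. For small $\lambda$, this needs at most $18\chi^2/\sqrt\lambda$ steps. If neighbors never update in the same time step, as in this design, no design needs fewer than $1/(3\sqrt\lambda)$. The two orders are $m^2$ and $m$ for consensus of $m$ agents on a path, and $m^4$ and $m^2$ for a formation on a strip of triangles.

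## I. Introduction

A controller for a large team of agents is useful only if the team completes its task in reasonable time. For consensus and formation control, the growth of this time with the size of the network is therefore a basic design question. It is well studied for linear protocols, but much less so for distributed MPC, which is the usual choice when agents are nonlinear and constrained.

Tracking MPC with artificial references [1], [2] lets a system optimize the steady state that it tracks. In [3], such references are coupled to obtain consensus of linear agents. In [4], the idea is developed into a sequential scheme for nonlinear agents and general cooperative goals, and convergence is established without a rate. It is noted in [4, Remark 1] that agents may hold their references between turns and that non-neighbors may update in parallel. How the scheme scales with the communication graph is left open there. In [5], performance bounds are derived for a scheme that solves one network-wide problem in each time step, and the lack of such bounds for the sequential scheme is pointed out. In [6], a rate is given for the inner optimization algorithm of an iterative consensus scheme.

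Outside MPC, smooth averaging protocols with one scalar state per agent need $\Omega(m^2)$ steps on a path [7]. Additional memory reduces this to $O(m)$ [8]. Similar square-root gains are known for over-relaxation [9] and lifted Markov chains [10], and scaling laws for linearly controlled formations are given in [11]. The agents in [4] may have arbitrarily many states, so [7] does not apply to them. One might expect that a suitable horizon or some added momentum accelerates the scheme.

In this paper, we show that, locally and from rest, this expectation is wrong for all convex or regular tracking problems. The time to halve the disagreement of the references is then at least $1/(3\lambda)$, where $\lambda$ depends only on the coupling cost. For regular agents, small tracking weights attain this order. We then show that the barrier does not follow from the assumptions of [4]. For regular agents that hold their references between turns, we construct admissible terminal ingredients that achieve the order $1/\sqrt\lambda$. This order is optimal among all designs in which neighbors do not update in the same time step. The upper bounds contain a factor depending on the chromatic number, and take this form once they exceed a time constant of the individual agents. To our knowledge, these are the first bounds of either kind on the scaling of the scheme.

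Section II introduces the system and Section III the scheme. The lower bounds are proved in Section IV and the matching designs are constructed in Section V. Section VI treats consensus and formation control, and Section VII concludes.

### A. Notation

The Euclidean norm and the induced matrix norm are $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. The distance of $x$ to a closed set $\mathcal X$ is $|x|_{\mathcal X}$. A variable without an agent index is the stacked vector of all agents. A set of agents is *independent* if no two of them are neighbors.

## II. Multiagent system and cooperative goal

We consider $m\ge2$ agents
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t))\in\mathbb R^p$$
with continuous $f_i,h_i$ and compact constraint sets $\mathcal Z_i\ni(x_i,u_i)$. They communicate over a connected undirected graph with neighbor sets $\mathcal N_i$.

**Assumption 1.** There are compact convex sets $\mathcal Y_i\subset\mathbb R^p$ and Lipschitz maps $g_{x,i},g_{u,i}$, with $g_{x,i}$ injective, such that $(g_{x,i}(y),g_{u,i}(y))\in\operatorname{int}\mathcal Z_i$ is an equilibrium with output $y$ for every $y\in\mathcal Y_i$.

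The goal is the zero set $\mathcal Y^{\rm c}$ of a continuous cost for cooperation
$$V^{\rm c}(y)=\sum_{i=1}^m\sum_{j\in\mathcal N_i}V^{\rm c}_{ij}(y_i,y_j)\ge0$$
on $\prod_i\mathcal Y_i$. We do not need $V^{\rm c}$ to be convex. Instead, we fix a nondegenerate solution $y^\circ\in\mathcal Y^{\rm c}$.

**Assumption 2.** We have $y_i^\circ\in\operatorname{int}\mathcal Y_i$ for all $i$. Near $y^\circ$, the cost $V^{\rm c}$ is twice continuously differentiable and is bounded below by a positive multiple of $|y|^2_{\mathcal Y^{\rm c}}$. The diagonal blocks $D_i$ of $H=\frac12\nabla^2V^{\rm c}(y^\circ)$ are positive definite.

Let $\lambda$ be the smallest nonzero eigenvalue of $\operatorname{diag}(D_i)^{-1}H$. We are interested in small $\lambda$ and assume $\lambda<1$ throughout.

Replacing $y_i$ by $D_i^{1/2}y_i$ does not affect the scheme, so we take $D_i=I$ until Section VI. Let $v$ be a unit vector with $Hv=\lambda v$, and let $B=H^{1/2}$. We write $B_S$ for the columns of $B$ that belong to the agents in $S$. Since $H_{ij}=0$ for distinct non-neighbors,
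$$B_S^\top B_S=I\quad\text{for every independent set }S. \tag{1}$$

## III. Sequential distributed MPC

Given a horizon $N\ge1$ and weights $Q_i,R_i\succ0$, define
$$\ell_i(x,u,y)=\|x-g_{x,i}(y)\|^2_{Q_i}+\|u-g_{u,i}(y)\|_{R_i}^2 .$$
The cost of tracking $y\in\mathcal Y_i$ from the state $x$ is
$$W_i(x,y)=\min_{u(\cdot)}\ \sum_{k=0}^{N-1}\ell_i(x(k),u(k),y)+V_i^{\rm f}(x(N),y) \tag{2}$$
subject to $x(0)=x$, the dynamics, the constraints, and $x(N)\in\mathcal X^{\rm f}_i(y)$. It is $+\infty$ if (2) is infeasible.

**Assumption 3.** The terminal cost $V_i^{\rm f}\ge0$ is continuous and the graph of $\mathcal X_i^{\rm f}$ is compact. For every $x\in\mathcal X_i^{\rm f}(y)$, there is $u$ with $(x,u)\in\mathcal Z_i$, $f_i(x,u)\in\mathcal X_i^{\rm f}(y)$, and
$$V_i^{\rm f}(f_i(x,u),y)\le V_i^{\rm f}(x,y)-\ell_i(x,u,y).$$
Moreover, there are $c_{\rm u},\epsilon_{\rm u}>0$ such that $W_i(x,y)\le c_{\rm u}\|x-g_{x,i}(y)\|_{Q_i}^2$ whenever $\|x-g_{x,i}(y)\|_{Q_i}\le\epsilon_{\rm u}$.

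Assumptions 1 and 3 are [4, Assumptions 1–3], except that we do not need $g_{u,i}$ to be injective and ask for a compact graph so that all minima exist. A *design* is a choice of horizon, weights, and terminal ingredients, possibly after appending controller states to the agents, for which these two assumptions hold. Assumptions 1–3 are in force from now on.

If $u$ is the first input of a minimizer of (2), the usual shifted candidate gives
$$W_i(f_i(x,u),y)\le W_i(x,y)-\ell_i(x,u,y). \tag{3}$$

A *schedule* assigns to each $t\ge1$ an ordered set $S(t)$ of agents that have a *turn* at time $t$.

**Algorithm 1** ([4, Algorithm 1 and Remark 1]). Given $x(0)$ and references $y_{\rm c}(0)$, apply Step 2 at $t=0$ and both steps at every $t\ge1$.

1. One after another, each agent $i\in S(t)$ chooses $y_{{\rm c},i}(t)\in\mathcal Y_i$ to minimize $W_i(x_i(t),\cdot)+V^{\rm c}$, with the other references fixed at their latest values. The remaining agents *hold*, i.e., they keep their references.
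2. Each agent applies the first input of a minimizer of (2) for $(x_i(t),y_{{\rm c},i}(t))$.

Step 1 requires only the references of neighbors. All results below hold for every way of breaking ties. The schedule is *full* if each $S(t)$ contains all agents, which gives [4, Algorithm 1]. It is *parallel* if each $S(t)$ is independent, so that no agent waits for another within a time step.

A solution *starts at rest at $y^0$* if $y_{\rm c}(0)=y^0$ and $x(0)=g_x(y^0)$. We measure disagreement by $\sqrt{V^{\rm c}}$.

**Definition 1.** The *halving time* $T_{\rm h}$ of a design and schedule is the smallest $T$ with the following property. For all $y^0$ in some neighborhood of $y^\circ$, every solution that starts at rest at $y^0$ satisfies $V^{\rm c}(y_{\rm c}(t))\le\frac14V^{\rm c}(y^0)$ for all $t\ge T$. If there is no such $T$, then $T_{\rm h}=\infty$.

## IV. Lower bounds for the closed-loop system

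As in [4], we use the function
$$V(t)=\sum_{i=1}^mW_i(x_i(t),y_{{\rm c},i}(t))+V^{\rm c}(y_{\rm c}(t)).$$
For a start at rest, $V(0)=V^{\rm c}(y^0)$. We first show that small values of $V$ allow only small moves, even though the agents optimize globally.

**Lemma 1.** For every design and schedule, $V$ is non-increasing. For every design, there is $\varrho>0$ such that $\|y_{\rm c}(t)-y^\circ\|\le\varrho$ and $V(t)\le\varrho^2$ imply
$$\|y_{{\rm c},i}(t+1)-y_{{\rm c},i}(t)\|\le3\sqrt{V(t)}\quad\text{for all }i. \tag{4}$$

*Proof.* By (3), replacing $x(t)$ by $x(t+1)$ does not increase the sum that defines $V$. No turn increases it either, since the agent could keep its reference. Thus $V(t+1)\le V(t)$, and $V^{\rm c}\le V(t)$ before and after each turn at time $t+1$.

Let $V(t)\to0$. Since $V$ dominates the first stage costs and $f_i$ is uniformly continuous on $\mathcal Z_i$, the distances of $x_i(t+1)$ to $g_{x,i}(y_{{\rm c},i}(t))$ and to $g_{x,i}(y_{{\rm c},i}(t+1))$ both tend to zero. The inverse of $g_{x,i}$ is uniformly continuous, so the increment $\Delta$ of the reference tends to zero.

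For small $\varrho$, each turn therefore takes place in a ball around $y^\circ$ on which $\nabla^2_{ii}V^{\rm c}\succeq I$. At the midpoint of the move, $0\le V^{\rm c}\le V(t)-\|\Delta\|^2/8$, which gives (4). ∎

The next definition covers the tracking problems commonly used in practice. Let $x_i^\circ=g_{x,i}(y_i^\circ)$ and write $e=x-g_{x,i}(y)$.

**Definition 2.** Agent $i$ is *convex* if $W_i(x,\cdot)$ is convex for every $x$. It is *regular* if $f_i$, $h_i$, and $g_{x,i}$ are continuously differentiable near the equilibrium belonging to $y_i^\circ$, and one of the following holds.

1. We have $\mathcal X_i^{\rm f}(y)=\{g_{x,i}(y)\}$ and $V_i^{\rm f}=0$, and the linearized dynamics are controllable in $N$ steps.
2. The set $\mathcal X_i^{\rm f}(y)$ contains a ball of fixed radius around $g_{x,i}(y)$, and $V_i^{\rm f}(x,y)=\|e\|^2_{P_i^{\rm f}}+o(\|e\|^2)$ as $(x,y)\to(x_i^\circ,y_i^\circ)$, for some $P_i^{\rm f}\succeq0$.

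For example, a linear agent is convex if $g_{x,i},g_{u,i}$ are affine and $\mathcal Z_i$, $V_i^{\rm f}$, and the graph of $\mathcal X^{\rm f}_i$ are convex. Regular agents behave locally like linear-quadratic ones.

**Lemma 2.** For a regular agent, there are matrices $P_i\succ0$, $A_i$, and $C_i$ with $A_i^\top P_iA_i\preceq(1-1/c_{\rm u})P_i$ such that, as $(x,y)\to(x_i^\circ,y_i^\circ)$, every optimal first input $u$ in (2) satisfies
$$\begin{aligned}W_i(x,y)&=\|e\|_{P_i}^2+o(\|e\|^2),\\ f_i(x,u)-g_{x,i}(y)&=A_ie+o(\|e\|),\\ h_i(x,u)-y&=C_ie+o(\|e\|).\end{aligned}$$

The proof is a routine linearization and is given in the Appendix. With the Jacobian $G_i$ of $g_{x,i}$ at $y_i^\circ$, let
$$\Theta=\max_i\sup_{k\ge0}\|I-C_iA_i^kG_i\| .$$
This is the largest peak in the step responses of the agents' own tracking loops. It equals one for scalar outputs with monotone step responses.

We can now state the first speed limit. The reason behind it is that a convex or regular agent cannot move its reference by $\Delta$ without using up $\|\Delta\|^2$ of $V$, to leading order.

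**Theorem 1.** Let each agent be convex or regular, and let the schedule be arbitrary. For solutions that start at rest at $y^0=y^\circ+\delta v$ and every $t\le1/\lambda$,
$$\liminf_{\delta\downarrow0}\frac{V^{\rm c}(y_{\rm c}(t))}{V^{\rm c}(y^0)}\ge\Big(\frac{1-\lambda t}{1+\lambda t}\Big)^2 . \tag{5}$$
In particular, $T_{\rm h}\ge1/(3\lambda)$. If all agents are regular and $t\le1/(\Theta^2\lambda)$, the physical outputs satisfy
$$\liminf_{\delta\downarrow0}\frac{V^{\rm c}(y(t))}{V^{\rm c}(y^0)}\ge\big(1-\Theta\sqrt{\lambda t}\big)^2 . \tag{6}$$

*Proof.* Take a sequence $\delta\downarrow0$ that attains the lower limit in question. We have $V^{\rm c}(y^\circ+\delta z)/\delta^2\to\|z\|_H^2$ locally uniformly, so $V(0)/\delta^2\to\lambda$. By Lemma 1, we can pass to a subsequence along which, for all $s\le t$,
$$\frac{y_{\rm c}(s)-y^\circ}{\delta}\to z(s),\quad \frac{x_i(s)-g_{x,i}(y_{{\rm c},i}(s))}{\delta}\to\hat e_i(s),\quad\frac{W_i(x_i(s),y_{{\rm c},i}(s))}{\delta^2}\to\hat W_i(s). \tag{7}$$
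Here $z(0)=v$, $\hat e_i(0)=0$, and $\hat W_i(0)=0$. Let $\Delta_i(s)=z_i(s)-z_i(s-1)$.

Consider a turn of agent $i$ at time $s$. Let $z^-$ and $z^+$ be the limits of the rescaled reference vectors immediately before and after it. For $\vartheta\in(0,1)$, the agent could have chosen $y_\vartheta=(1-\vartheta)y_{{\rm c},i}(s)+\vartheta y_{{\rm c},i}(s-1)$. We claim that
$$\limsup W_i(x_i(s),y_\vartheta)/\delta^2\le(1-\vartheta)\hat W_i(s)+\vartheta\hat W_i(s-1).$$
For a convex agent, this follows from convexity and (3). For a regular agent, the limit is $\|\hat e_i(s)+\vartheta G_i\Delta_i(s)\|_{P_i}^2$ by Lemma 2. This function of $\vartheta$ is convex, equals $\hat W_i(s)$ at $0$, and is at most $\hat W_i(s-1)$ at $1$ by (3), which proves the claim.

Since $D_i=I$, the rescaled cost for cooperation of the candidate $y_\vartheta$ tends to
$$(1-\vartheta)\|z^+\|_H^2+\vartheta\|z^-\|_H^2-\vartheta(1-\vartheta)\|\Delta_i(s)\|^2 .$$
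We use optimality of $y_{{\rm c},i}(s)$, divide by $\vartheta$, and let $\vartheta\downarrow0$ to obtain
$$\hat W_i(s)+\|z^+\|_H^2+\|\Delta_i(s)\|^2\le\hat W_i(s-1)+\|z^-\|_H^2 .$$
For an agent that holds, $\hat W_i(s)\le\hat W_i(s-1)$ by (3). Summing over agents and times yields
$$\|z(t)\|_H^2+\sum_{s=1}^t\|\Delta(s)\|^2\le\lambda . \tag{8}$$

Let $a=v^\top z(t)$. Then $\|z(t)\|_H^2\ge\lambda a^2$, so $|a|\le1$. By the Cauchy–Schwarz inequality and (8),
$$(1-a)^2\le\|z(t)-v\|^2\le t\sum_{s=1}^t\|\Delta(s)\|^2\le\lambda t(1-a^2).$$
Hence $a\ge(1-\lambda t)/(1+\lambda t)$, which proves (5). The right-hand side of (5) exceeds $1/4$ for $t<1/(3\lambda)$.

If all agents are regular, Lemma 2 gives $\hat e_i(s)=A_i\hat e_i(s-1)-G_i\Delta_i(s)$. Therefore, $(y_i(t)-y_i^\circ)/\delta$ tends to
$$\tilde y_i=z_i(t)+C_i\hat e_i(t)=v_i+\sum_{s=1}^t(I-C_iA_i^{t-s}G_i)\Delta_i(s).$$
By (8), $\|\tilde y-v\|^2\le\Theta^2\lambda t$. Thus $v^\top\tilde y\ge1-\Theta\sqrt{\lambda t}$, and (6) follows. ∎

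If all agents are convex and $V^{\rm c}$ is quadratic, the proof of (5) needs no limit. The bound then holds for every $\delta>0$ with $y^0\in\prod_i\mathcal Y_i$, also when constraints become active.

Without convexity or regularity, monotonicity of $V$ still limits the speed. The proof adapts the angle argument familiar from the optimality of Grover's search [12].

**Theorem 2.** For every design and every parallel schedule, $T_{\rm h}\ge1/(3\sqrt\lambda)$.

*Proof.* Start at rest at $y^\circ+\delta v$ and define $z(s)$ as in (7), which uses only Lemma 1. Since $\|z(s)\|_H^2\le\lambda$, we can define the unit vectors
$$\omega(s)=\lambda^{-1/2}\Big(Bz(s),\sqrt{\lambda-\|z(s)\|_H^2}\Big),\qquad\omega(0)=(v,0).$$
The difference $\omega(s)-\omega(s-1)$ lies in $\mathcal L=\operatorname{range}(B_{S(s)})\times\mathbb R$. By (1), the projection of $\omega(0)$ onto $\mathcal L$ has norm $\|B_{S(s)}^\top v\|\le\|Bv\|=\sqrt\lambda$.

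Hence, there is a unit vector $\omega'\perp\mathcal L$ whose angle to $\omega(0)$ is at most $\varphi=\arcsin\sqrt\lambda\le\pi\sqrt\lambda/2$. The vectors $\omega(s-1)$ and $\omega(s)$ have the same angle to $\omega'$. By the triangle inequality on the sphere, their angles to $\omega(0)$ differ by at most $2\varphi$.

For $t<1/(3\sqrt\lambda)$, the angle between $\omega(t)$ and $\omega(0)$ is thus less than $\pi/3$. Its cosine is $v^\top z(t)$, so $\|z(t)\|_H^2\ge\lambda(v^\top z(t))^2>\lambda/4$. ∎

## V. Designs that attain the bounds

In this section, all given agents are regular. We fix a partition of the agents into $\chi\ge2$ independent sets $S_1,\dots,S_\chi$, and let
$$\sigma=\sqrt\lambda/\chi<\tfrac12,\qquad\tau=\lceil\max\{N,4c_{\rm u}\}\rceil .$$
The constant $\tau$ depends on the individual agents only.

### A. Realizing an update rule through the terminal cost

We first describe a class of update rules that fit into Assumption 3.

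**Definition 3.** A *menu* consists of a linear map $\iota:\mathbb R^p\to\mathbb R^n$, a number $\mu\in(0,\frac12)$, and finitely many *modes* $k$, one of which is called $0$. Each mode has a positive definite quadratic form $\Phi_k$ and a linear map $\kappa_k$ on $\mathbb R^n$ such that
$$\Phi_0(\kappa_k\varepsilon)\le(1-\mu)\Phi_k(\varepsilon)\quad\text{for all }\varepsilon\in\mathbb R^n. \tag{9}$$

A menu and a schedule define a *reduced scheme*, in which agent $i$ has a reference $z_i\in\mathbb R^p$ and a memory $\zeta_i\in\mathbb R^n$. At each time, the agent minimizes
$$\|z\|_H^2+\Phi_k(\zeta_i-\iota z_i)$$
over $k$, and also over $z_i$ if it has a turn. All agents hold at time $0$. The memory is then updated by $\zeta_i^+=\iota z_i+\kappa_k(\zeta_i-\iota z_i)$. By (9), the energy
$$E(t)=\|z(t)\|_H^2+\sum_i\min_k\Phi_k(\zeta_i(t)-\iota z_i(t))$$
is non-increasing. For $n=0$, the reduced scheme is the block Gauss–Seidel method.

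To realize a menu, we append to each agent the shift register
$$(\xi_0,\dots,\xi_N)^+=(\xi_1,\dots,\xi_N,u^{\rm r}),\qquad\xi_j,u^{\rm r}\in\mathbb R^n .$$
In the equilibrium assigned to $y$, all entries and the input $u^{\rm r}$ equal $\iota y$. With $\varepsilon_j=\xi_j-\iota y$, define
$$\Psi=\min_k\Psi_k,\qquad\Psi_k=\Phi_k(\varepsilon_0)+\sum_{j=0}^{N-1}(j+2+\mu^{-1})\Phi_0(d_j),$$
where $d_0=\varepsilon_1-\kappa_k\varepsilon_0$ and $d_j=\varepsilon_{j+1}-\kappa_0\varepsilon_j$ for $j\ge1$.

The *$\eta$-design* has the horizon $N$, the stage cost
$$\eta\Big(\ell_i+\sum_{j=0}^N\|\varepsilon_j\|^2+\|u^{\rm r}-\iota y\|^2\Big),$$
the terminal cost $\eta V_i^{\rm f}+\Psi$, and the terminal set $\mathcal X_i^{\rm f}(y)\times\{\Psi\le1\}$. The register state and input are constrained to a sufficiently large ball. For fixed $y$, the tracking problems of the plant and the register decouple.

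**Lemma 3.** Let the schedule be periodic and let $T\ge\tau$ be a multiple of its period. Suppose there is $\beta<\frac14$ such that all solutions of the reduced scheme, from all initial values, satisfy $E(T)\le\beta E(0)$. Then, for all sufficiently small $\eta>0$, the following hold.

1. The $\eta$-design satisfies Assumptions 1 and 3.
2. Every solution that starts at rest at $y^0$ sufficiently close to $y^\circ$ satisfies, for all $t$,
$$V^{\rm c}(y_{\rm c}(t))\le4^{-\lfloor t/T\rfloor}V^{\rm c}(y^0),\qquad\|y_i(t)-y_{{\rm c},i}(t)\|\le c_i2^{-t/T}\sqrt{V^{\rm c}(y^0)}. \tag{10}$$

Here, $c_i$ depends only on $c_{\rm u}$ and the given tracking problem of agent $i$.

*Proof of 1).* Assumption 1 is immediate. For the register, we use the terminal control law $u^{\rm r}=\iota y+\kappa_0\varepsilon_N$. Fix a mode $k$ that attains $\Psi$. At the successor state, $\Psi_0$ takes the value
$$\Psi_0^+=\Phi_0(\varepsilon_1)+\sum_{j=1}^{N-1}(j+1+\mu^{-1})\Phi_0(d_j).$$
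By Young's inequality and (9), $\Phi_0(\varepsilon_1)\le(1-\mu^2)\Phi_k(\varepsilon_0)+(1+\mu^{-1})\Phi_0(d_0)$. Hence,
$$\Psi^+\le\Psi-\mu^2\Phi_k(\varepsilon_0)-\sum_{j=0}^{N-1}\Phi_0(d_j).$$
For each $k$, the subtracted quantity is positive definite in $(\varepsilon_0,\dots,\varepsilon_N)$. It therefore dominates the register's stage cost for small $\eta$, and $\{\Psi\le1\}$ is invariant. On this set, the optimal register cost is at most $\Psi$, which gives the local quadratic bound.

*Proof of 2).* We claim that, for every small $\eta$, all solutions with sufficiently small $\|y_{\rm c}(0)-y^\circ\|$ and $V(0)$ satisfy
$$V(T)\le V(0)/4, \tag{11}$$
whether or not they start at rest.

Suppose this fails. Then there is a sequence $\eta\to0$ with violating solutions, and for each $\eta$ we may take $\|y_{\rm c}(0)-y^\circ\|$ and $\delta^2=V(0)>0$ as small as we wish. We choose them such that (4) applies up to time $T$, $y_{\rm c}(0)\to y^\circ$, and $\delta^2/\eta\to0$. All states up to time $T$ then tend to the equilibrium belonging to $y^\circ$.

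Let $\hat y$ be a point of $\mathcal Y^{\rm c}$ nearest to $y_{\rm c}(0)$. Then $\hat y\to y^\circ$ and $\nabla V^{\rm c}(\hat y)=0$, so $V^{\rm c}(\hat y+\delta z)/\delta^2\to\|z\|_H^2$ locally uniformly. Define
$$z(t)=(y_{\rm c}(t)-\hat y)/\delta,\qquad\zeta_i(t)=(\xi_{i,N}(t)-\iota\hat y_i)/\delta,$$
and rescale the planned register inputs like $\zeta_i$. The $z(t)$ are bounded by Assumption 2 and (4). The predicted terminal state of the register consists of $\xi_{i,N}(t)$ and the $N$ planned inputs. Since $\Psi\le\delta^2$ there, the other rescaled quantities are bounded as well.

Let $U_i$ be the part of agent $i$'s objective that carries the factor $\eta$. We pass to a subsequence along which the rescaled quantities and the optimal values $U_i(t)/\delta^2$ converge for all $t\le T$.

By Lemma 2, $U_i=(1+o(1))\eta\|b\|^2$, where $b$ collects $P_i^{1/2}e$ and the predicted deviations of the register. At the optimum, $\eta\|b\|^2=O(\delta^2)$. Changing the reference and the planned register inputs by $O(\delta)$ preserves feasibility and changes $b$ by $O(\delta)$. It therefore changes $U_i$ only by $o(\delta^2)$.

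In the limit, each agent thus minimizes $\|z\|_H^2+\Psi$ over its planned inputs, and also over $z_i$ if it has a turn. The minimum of $\Psi_k$ over the planned inputs is $\Phi_k(\zeta_i-\iota z_i)$, and it is attained only if all $d_j$ vanish. The first planned input becomes the next value of $\zeta_i$. Hence, the limit is a solution of the reduced scheme, and
$$V(t)/\delta^2\to E(t)+\hat U(t),\qquad\hat U(t)=\lim\sum_iU_i(t)/\delta^2 .$$

Since $T\ge N$, each register entry at time $T$ was the newest entry at some time in $[0,T]$. Its deviation is thus $O(\delta)$, and the register does not contribute to $\hat U(T)$. For the tracking error $e_i=x_i-g_{x,i}(y_{{\rm c},i})$ of the plant, Lemma 2 and (4) give
$$\|e_i(t+1)\|_{P_i}\le\big(\sqrt{1-1/c_{\rm u}}+o(1)\big)\|e_i(t)\|_{P_i}+c_i'\sqrt{V(t)}, \tag{12}$$
where $c_i'$ depends only on $P_i$ and $g_{x,i}$. Multiplying by $\sqrt\eta/\delta$ and passing to the limit shows that $\hat U(T)\le(1-1/c_{\rm u})^T\hat U(0)\le \mathrm e^{-4}\hat U(0)$. Thus $\lim V(T)/\delta^2\le\max\{\beta,\mathrm e^{-4}\}<\frac14$. This contradiction proves (11).

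Now start at rest. As long as (4) and (11) apply on successive intervals of length $T$, each reference moves by at most $6T\sqrt{V(0)}$ in total. By induction, they apply for all times if $y^0$ is close enough to $y^\circ$. This gives $V(t)\le4^{-\lfloor t/T\rfloor}V(0)$ and the first bound in (10).

Close to the equilibrium, the factor in (12) is at most $1-1/(4c_{\rm u})$, whereas $2^{-1/T}\ge1-\ln2/(4c_{\rm u})$. Iterating (12) from $e_i(0)=0$ and using the last line of Lemma 2 gives the second bound. ∎

### B. A regular design

We will use Jordan's decomposition for two orthogonal projections on a finite-dimensional space (see, e.g., [13]). The space is an orthogonal sum of common invariant subspaces of dimension one or two. On each two-dimensional one, both projections have rank one, and their ranges meet at an angle $\varphi\in(0,\pi/2)$.

Let $B_c=B_{S_c}$ and $\Pi_c=B_cB_c^\top$, which is an orthogonal projection by (1). In the variable $w=Bz$, a Gauss–Seidel sweep through $S_1,\dots,S_\chi$ is the map $F=(I-\Pi_\chi)\cdots(I-\Pi_1)$ on $\operatorname{range}B$. The following estimates are classical (cf. [14]), and we include the short proof.

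**Lemma 4.** We have $\|F\|^2\le1-\sigma^2$. If $\chi=2$, then $\|F^T\|\le(1-\lambda)^{2T-1}$ for every integer $T\ge1$.

*Proof.* Let $w_0=w$, $w_c=(I-\Pi_c)w_{c-1}$, and $b_c=B_c^\top w_{c-1}$. Then $\|w\|^2-\|Fw\|^2=\sum_c\|b_c\|^2$. Also, $B_c^\top w=b_c+\sum_{c'<c}B_c^\top B_{c'}b_{c'}$, so $\|B_c^\top w\|^2\le\chi\sum_{c'}\|b_{c'}\|^2$. Summing over $c$ gives $\lambda\|w\|^2\le\|Bw\|^2\le\chi^2\sum_c\|b_c\|^2$, which is the first claim.

If $\chi=2$, then $\Pi_1+\Pi_2=H\succeq\lambda I$ on $\operatorname{range}B$. Hence, $F$ vanishes on the one-dimensional blocks. On a two-dimensional block, $\Pi_1+\Pi_2$ has the eigenvalue $1-\cos\varphi\ge\lambda$, and $F^T$ has norm $\cos^{2T-1}\varphi$. ∎

**Theorem 3.** Let all agents be regular, and use the full schedule in the order $S_1,\dots,S_\chi$. Let $T\ge\tau$ be an integer with $T\ge2\chi^2/\lambda$. For $\chi=2$, it suffices that $T\ge\tau$ and $T\ge\frac{\ln2}{2\lambda}+\frac12$. If the stage and terminal costs are multiplied by a sufficiently small $\eta>0$, then (10) holds for all starts at rest near $y^\circ$. In particular, $T_{\rm h}\le T$.

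*Proof.* By Lemma 4, $\|F^T\|^2<\frac14$. Apply Lemma 3 with $n=0$. ∎

The scaled agents are still regular, and $3\ln 2/2<1.04$. On bipartite graphs with small $\lambda$, no convex or regular design therefore improves on this simple choice by more than 4%.

### C. A quadratically faster design

Let $\bar z_i$ be the minimizer of $\|z\|_H^2$ over $z_i$, and call $\bar z_i-z_i$ the residual of agent $i$. Gauss–Seidel discards the energy of the residual. We instead exchange the residual with a stored vector $q_i\in\mathbb R^p$ by the *swap*
$$(z_i,q_i)\mapsto\big(\bar z_i+\gamma q_i,\ \gamma(\bar z_i-z_i)\big),\qquad\gamma=\sqrt{\frac{1-\sigma}{1+\sigma}} . \tag{13}$$
A *round* applies (13) to the classes $S_1,\dots,S_\chi,S_\chi,\dots,S_1$ in this order.

A round turns out to be a product of two damped reflections. The dilation of a contraction to two reflections follows Szegedy [15], and the choice of damping is that of optimal over-relaxation [9], [16].

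**Lemma 5.** After $l=\lceil2/\sigma\rceil+2$ rounds, $\|z\|_H^2+\|q\|^2$ is at most $1/16$ of its initial value.

*Proof.* We work with $(w,q)\in\operatorname{range}B\times\mathbb R^{mp}$, where $w=Bz$. The residual of class $c$ is $-B_c^\top w$. Define $\Lambda_a(w,q)=(w,aq)$ and the symmetric orthogonal maps
$$\Sigma_c:(w,q_c)\mapsto\big((I-\Pi_c)w+B_cq_c,\ B_c^\top w\big),$$
which leave the other components of $q$ unchanged. The swap of class $c$ multiplies $q_c$ by $\gamma$, applies $\Sigma_c$, and then multiplies $q_c$ by $-\gamma$.

Let $\Sigma=\Sigma_\chi\cdots\Sigma_1$, $\Lambda=\Lambda_{-\gamma^2}$, and $\Lambda'=\Sigma^\top\Lambda\Sigma$. One round is $\Lambda_{-\gamma}\Lambda'\Lambda_\gamma$, and $l$ rounds are $\Lambda_{-\gamma}(\Lambda'\Lambda)^{l-1}\Lambda'\Lambda_\gamma$. It suffices to show $\|(\Lambda'\Lambda)^{l-1}\|\le\frac14$.

Let $\Pi=\Lambda_0$ and $\Pi'=\Sigma^\top\Pi\Sigma$. Then $\Lambda=(1+\gamma^2)\Pi-\gamma^2I$, and likewise for $\Lambda'$. The first component of $\Sigma(w,0)$ is $Fw$, so Lemma 4 gives
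$$\|\Pi'\Pi\|^2=\|F\|^2\le1-\sigma^2=\frac{4\gamma^2}{(1+\gamma^2)^2}. \tag{14}$$
We apply Jordan's decomposition to $\Pi$ and $\Pi'$. On a one-dimensional block, they are not both the identity, so $|\Lambda'\Lambda|\le\gamma^2$.

On a two-dimensional block, $\Lambda'\Lambda$ has determinant $\gamma^4$ and trace $(1+\gamma^2)^2\cos^2\varphi-2\gamma^2$. By (14), the trace lies in $[-2\gamma^2,2\gamma^2]$, so both eigenvalues have modulus $\gamma^2$. The singular values are at most one and have product $\gamma^4$, so their squares sum to at most $1+\gamma^8$. The off-diagonal entry of the Schur form thus has modulus at most $1-\gamma^4\le4\sigma$.

Using $\gamma^2\le \mathrm e^{-2\sigma}$ and $(l-1)\sigma\le3$, we obtain
$$\|(\Lambda'\Lambda)^{l-1}\|\le\gamma^{2(l-2)}\big(1+4(l-1)\sigma\big)\le13\,\mathrm e^{-4}<\tfrac14 .\qquad∎$$

It remains to make an optimizing agent choose the swap. We give it two consecutive turns. In the first, it measures its residual by a very small move. In the second, it is offered a jump to the point prescribed by (13).

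Let $n=4p$, $\iota y=(y,0,0,0)$, and $\varepsilon=(\alpha,q,s,r)$. With $\theta=1-\mu$ and $\nu=\frac\mu4(\|s\|^2+\|r\|^2)$, define the four modes $0$, $+$, $-$, and $\mathrm J$ by
$$\begin{aligned}
\Phi_0&=\tfrac2\mu\|\alpha\|^2+\|q\|^2+\nu, &\kappa_0\varepsilon&=(0,\theta q,0,0),\\
\Phi_\pm&=\tfrac1\mu\|\alpha\pm\mu q\|^2+(1-\tfrac\mu2)\|q\|^2+\nu, &\kappa_\pm\varepsilon&=\big(0,\theta q,\theta q,-\tfrac1\mu(\alpha\pm\mu q)\big),\\
\Phi_{\rm J}&=\tfrac2\mu\|\alpha+r+\gamma s\|^2+\gamma^2\|r\|^2+2\|q-s\|^2+\nu,\quad &\kappa_{\rm J}\varepsilon&=(0,\theta\gamma r,0,0).
\end{aligned} \tag{15}$$
All four forms are positive definite, and (9) is clear for the modes $0$ and $\mathrm J$. For the other two, it follows from
$$\Phi_0(\kappa_\pm\varepsilon)=\theta^2(1+\tfrac\mu4)\|q\|^2+\tfrac1{4\mu}\|\alpha\pm\mu q\|^2,$$
since $\theta(1+\frac\mu4)\le1-\frac\mu2$ and $\theta\ge\frac14$. Thus (15) is a menu. The offsets $\pm\mu q$ let the memory distinguish a turn from a hold even when the residual is zero.

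We call an agent *idle with content $q$* if $\zeta_i-\iota z_i=(0,q,0,0)$ at the beginning of a time step.

**Lemma 6.** For sufficiently small $\mu$, depending on $\gamma$, the reduced scheme of (15) has the following properties.

1. An agent that holds at a time $t\ge1$ is idle afterwards. If it was idle before, its content is multiplied by $\theta$.
2. Let an idle agent with content $q$ and residual $b$ have two consecutive turns while its neighbors hold. Then it is idle afterwards. Its reference and content are given by (13) up to an error $O(\mu\rho)$, where $\rho^2=\|b\|^2+\|q\|^2$.

*Proof of 1).* Every $\kappa_k$ has first component zero, so $\alpha=0$ during the hold. Then $\Phi_\pm-\Phi_0=\frac\mu2\|q\|^2$. Hence, the modes $\pm$ can be optimal only if $q=0$, in which case $\kappa_\pm\varepsilon=0$. The other two modes always leave the agent idle. If the agent was idle, then also $\Phi_{\rm J}-\Phi_0=\|q\|^2$, so mode $0$ is chosen unless $\varepsilon=0$.

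*Proof of 2).* The case $\rho=0$ is trivial, so let $\rho>0$. The point $\bar z_i$ is the same in both turns. Up to a common constant, the objective in each mode has the form $\|z_i-\bar z_i\|^2+M\|z_i-c\|^2+\phi$, with a stiffness $M$, a center $c$, and a price $\phi$. Its minimum and minimizer are
$$\phi+\frac M{1+M}\|\bar z_i-c\|^2,\qquad z_i=c+\frac{\bar z_i-c}{1+M}. \tag{16}$$

Let $z_i^0$ be the initial reference. In the first turn, $s=r=0$. The modes $0$ and $\mathrm J$ have center $z_i^0$, and their minima are at least $\|q\|^2+\frac2{2+\mu}\|b\|^2$. The modes $\pm$ have centers $z_i^0\pm\mu q$. For one of the signs, $\|b\mp\mu q\|^2\le\|b\|^2+\mu^2\|q\|^2$, so the corresponding minimum is at most
$$(1-\tfrac\mu2+\mu^2)\|q\|^2+\tfrac1{1+\mu}\|b\|^2 .$$
This is strictly smaller, and one of the modes $\pm$ is chosen. By (16), the new reference is $z_i^1=z_i^0+O(\mu\rho)$ and $(z_i^1-c)/\mu=\bar z_i-z_i^1$. The new memory is therefore
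$$\zeta_i=(z_i^1,\ \theta q,\ \theta q,\ \bar z_i-z_i^1),\qquad\bar z_i-z_i^1=b+O(\mu\rho).$$

In the second turn, the minima of the modes $0$ and $\pm$ are $\rho^2+O(\mu\rho^2)$. Mode $\mathrm J$ has center $\bar z_i+\gamma\theta q$ and price $\gamma^2\|b\|^2+O(\mu\rho^2)$, so its minimum is $\gamma^2\rho^2+O(\mu\rho^2)$. Since $\gamma<1$, mode $\mathrm J$ is chosen for small $\mu$. The reference becomes $\bar z_i+\gamma q+O(\mu\rho)$, and the agent becomes idle with content $\gamma b+O(\mu\rho)$. ∎

We use the parallel schedule that repeats, from $t=1$, the $4\chi+1$ sets
$$\emptyset,\ S_1,S_1,\ \dots,\ S_\chi,S_\chi,\ S_\chi,S_\chi,\ \dots,\ S_1,S_1 . \tag{17}$$

**Theorem 4.** Let all given agents be regular, and use the schedule (17) and the menu (15). For sufficiently small $\mu$ and then sufficiently small $\eta$, the $\eta$-design satisfies Assumptions 1 and 3. Moreover, (10) holds for all starts at rest near $y^\circ$, with
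$$T_{\rm h}\le T\le\max\Big\{\frac{18\chi^2}{\sqrt\lambda},\ \tau+4\chi\Big\}.$$

*Proof.* Consider any solution of the reduced scheme. By Lemma 6, all agents are idle after time $1$ and after each subsequent pair of turns. At these instants, $\|z\|_H^2+\|q\|^2\le E(0)$ by (9) and monotonicity of $E$. By (1), the sum of $\rho^2$ over a class is then at most $E(0)$.

Hence, up to time $l(4\chi+1)$, the pair $(Bz,q)$ undergoes $l$ rounds of swaps, with an error $O(\mu)\sqrt{E(0)}$ per time step. Swaps do not increase the norm of $(Bz,q)$. By Lemma 5, we then have
$$\|z\|_H^2+\|q\|^2\le\big(\tfrac14+O(l\chi\mu)\big)^2E(0)\le E(0)/8$$
if $\mu$ is small. All agents are idle at this point, so $E\le E(0)/8$ at all later times.

Let $T$ be the smallest multiple of $4\chi+1$ that is at least $\tau$ and at least $(l+1)(4\chi+1)$. Since $l+1\le2/\sigma+4\le4/\sigma$ and $4\chi+1\le9\chi/2$, it satisfies the stated bound. Lemma 3 with $\beta=1/8$ completes the proof. ∎

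The added dynamics are linear and the stage cost is quadratic. If the given agents and $V^{\rm c}$ are convex, a turn amounts to comparing four convex problems in the reference and the register inputs. Theorem 1 also applies to the schedule (17) and to agents with registers. The gain therefore cannot be obtained from memory and scheduling alone.

## VI. Consensus and formation control

We evaluate $\lambda$ for the two costs proposed in [4, Section V], in their original coordinates. For the upper bounds, the agents are regular and $\tau$ is bounded as $m$ grows.

### A. Consensus

Let $V^{\rm c}_{ij}=\|y_i-y_j\|^2$, and let all $y_i^\circ$ equal a common interior point of the sets $\mathcal Y_i$. Assumption 2 holds, and $\lambda$ is the spectral gap of the normalized graph Laplacian. For a path with $m\ge4$ agents, $\chi=2$ and
$$\frac4{(m-1)^2}\le\lambda=1-\cos\frac\pi{m-1}\le\frac{\pi^2}{2(m-1)^2}.$$
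Every convex or regular design thus has $T_{\rm h}\ge(m-1)^2/15$, and Theorem 3 attains this order. Theorem 4 achieves $T_{\rm h}\le\max\{36(m-1),\tau+8\}$. By Theorem 2, linear growth is optimal for parallel schedules.

### B. Formation control

Write $y_i=(y_i',y_i'')$ for the planar position and the altitude, and let
$$V^{\rm c}_{ij}=(\|y_i'-y_j'\|^2-1)^2+(y_i''-y_j'')^2 .$$
Agents $i$ and $j$ are neighbors if $|i-j|\in\{1,2\}$, so $\chi=3$. The target is a strip of equilateral triangles at a common altitude, with vertices
$$o_i=\big(\tfrac i2,\ \tfrac{\sqrt3}2(i\bmod2)\big).$$
We assume that the target lies in the interior of the sets $\mathcal Y_i$. The quadcopters of [4], with correspondingly enlarged position constraints, are regular for a terminal equality constraint and $N\ge4$.

**Lemma 7.** Assumption 2 holds for this formation, and $\lambda$ lies between two positive absolute multiples of $m^{-4}$.

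*Proof.* The altitude part is a consensus cost with a gap of at least a constant times $m^{-2}$. It decouples from the planar part, for which
$$\|z\|_H^2=8\sum_{\text{edges }\{i,j\}}\big((o_i-o_j)^\top(z_i-z_j)\big)^2 .$$
Each vertex has at most four edges, two of which meet at $60^\circ$. Hence, the $D_i$ are bounded above and below by absolute multiples of $I$. It thus suffices to estimate the minimum of $\|z\|_H^2/|z|^2_{\ker H}$.

Let $s_k^2$ be the contribution of the triangle $\{k,k+1,k+2\}$ to the sum. On this triangle, $z$ is within $O(s_k)$ of an infinitesimal rigid motion. Consecutive triangles share a unit edge. Their rigid motions therefore differ by $O(s_k+s_{k+1})$ on that edge, and by $O(m(s_k+s_{k+1}))$ on the whole strip.

Every $z_i$ is thus within $O(m\sum_ks_k)=O(m^{3/2}\|z\|_H)$ of the rigid motion of the first triangle. Consequently, $\ker H$ consists of the rigid motions and $|z|^2_{\ker H}=O(m^4)\|z\|_H^2$. The $2m-3$ squared edge lengths then have linearly independent gradients, which gives the quadratic growth in Assumption 2.

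Conversely, let $z_i$ be the value at $o_i$ of the bending field $(a,b)\mapsto(-2ab,a^2)$. Its symmetrized Jacobian is $\operatorname{diag}(-2b,0)$, which is bounded on the strip, so $\|z\|_H^2=O(m)$. The second component of a rigid motion is affine in $a$. Hence, $|z|^2_{\ker H}$ is at least the squared distance of $(i^2/4)_{i=1}^m$ to the affine sequences, which is of order $m^5$. ∎

By Theorems 1 and 3, the best halving time of convex or regular designs is of order $m^4$. By Theorems 2 and 4, the best halving time of arbitrary designs with a parallel schedule is of order $m^2$. Both exceed the $O(m)$ steps that a message needs to cross the formation.

## VII. Conclusion

For starts at rest near a nondegenerate interior solution, sequential distributed MPC with artificial references has two speed limits. Convex or regular tracking problems need a time of order $1/\lambda$ to halve the disagreement of the references. For regular agents, bounded chromatic number, and parallel schedules, the best order allowed by the assumptions of the scheme is $1/\sqrt\lambda$, and a nonconvex terminal cost on a linear register attains it.

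The fast design is tuned to $\lambda$, and we have not estimated the size of the neighborhood in which it works. It also relies on agents holding their references between turns. Whether the same gain is possible from rest with the full schedule remains open.

## Appendix

### A. Proof of Lemma 2

We omit the index $i$. Consider the linear-quadratic problem with the linearized dynamics, the weights $Q,R$, and no inequality constraints. Its terminal condition is a zero terminal state in case 1 of Definition 2, and the terminal weight $P^{\rm f}$ in case 2. It has a quadratic value function $\|e\|_P^2$ with $P\succeq Q$, and a unique minimizer that is linear in the initial state $e$.

If $e=0$, then $W=0$ by Assumption 3, the optimal input is $g_u(y)$, and the expansions are exact. Otherwise, take any sequence $(x,y)\to(x^\circ,y^\circ)$ along which $e/\|e\|\to\hat e$. For input deviations from $g_u(y)$ of size $O(\|e\|)$, the predicted state deviations from $g_x(y)$ agree with those of the linearization up to $o(\|e\|)$. This holds because $f$ is continuously differentiable and $(g_x(y),g_u(y))$ is an equilibrium.

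By Assumption 3, the optimal input deviations are $O(\|e\|)$. After division by $\|e\|$, each of their accumulation points is feasible for the linear-quadratic problem at $\hat e$, and its cost is the limit of $W/\|e\|^2$ along the corresponding subsequence. Thus $\liminf W/\|e\|^2\ge\|\hat e\|_P^2$.

Conversely, use the linear-quadratic minimizer for $e$ as the input deviation. The constraints $\mathcal Z$ are eventually inactive, and so is the terminal constraint in case 2. In case 1, the terminal constraint is violated by $o(\|e\|)$. By controllability and the implicit function theorem, an input correction of size $o(\|e\|)$ removes this violation. Hence $\limsup W/\|e\|^2\le\|\hat e\|_P^2$.

This proves the expansion of $W$. By uniqueness of the linear-quadratic minimizer, it also shows that $u=g_u(y)+Ke+o(\|e\|)$ for a fixed matrix $K$. The other two expansions follow from continuous differentiability of $f$ and $h$. Finally, passing to the limit in (3) and in Assumption 3 gives $A^\top PA\preceq P-Q$ and $P\preceq c_{\rm u}Q$. Therefore, $A^\top PA\preceq(1-1/c_{\rm u})P$. ∎
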